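\documentclass[pre,twocolumn]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Pave}{P_{\mathrm{err}}^{\mathrm{ave}}}

\begin{document}

\title{Thermodynamic Bounds for Markov Classifiers from a Single Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A physical device that sorts inputs into classes must pay for its accuracy.
Hasegawa recently quantified this for binary classifiers built from finite Markov jump processes with time-independent rates, bounding the error from below in terms of entropy production and dynamical activity.
Here, we give an elementary, self-contained proof of these bounds, with the same constants, the same ranges of validity, and arbitrary priors.
The proof follows one output, the one that the device reports when nothing has happened.
Its label is wrong for one of the two classes, so it suffices to show that this output is likely.
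No Fisher information, uncertainty relation, or two-copy process is needed.
As in the original work, the entropy bound concerns the final state of a process whose initial state is fixed and shared by the classes, while the activity bounds also cover trajectory observables that are constant on jump-free trajectories.
For equal priors, the same proof yields stronger bounds.
\end{abstract}
\maketitle

\textit{Introduction.---}The energy used by machine learning has renewed interest in the physical limits of computation.
The subject goes back to Landauer~\cite{Landauer}, who assigned a minimal heat to erasure, and to Bennett~\cite{Bennett}, who showed that computation can be made logically reversible.
Stochastic thermodynamics~\cite{Seifert} has since extended the analysis to noisy devices that operate in finite time; see Ref.~\cite{Wolpert} for a review.
For the task of telling two inputs apart, the classic example is kinetic proofreading~\cite{Hopfield,Ninio}, in which a driven reaction network gains specificity by dissipating.
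Hasegawa~\cite{Hasegawa} obtained a trade-off that does not depend on the network: when the class label selects the rates of a Markov process, the error of a classifier obeys three lower bounds, one involving entropy production and two involving dynamical activity.
Reference~\cite{HasegawaDecision} applied one of the activity estimates to minimax risks with general loss functions.
Reference~\cite{Wu} studied the cost of recording a binary decision in a memory, and Ref.~\cite{Aslyamov} bounded the number of classification tasks that one device can realize.

Here, we give a simpler proof of the three bounds of Ref.~\cite{Hasegawa} [Eqs.~\eqref{eq:main}--\eqref{eq:C3}].
The original derivation passes from the Bayes error to the Bhattacharyya coefficient, and then to the probability that two independent processes give the same output.
It controls that probability with the Cram\'er-Rao inequality and three earlier results: thermodynamic bounds on the temporal Fisher information~\cite{Nishiyama}, the kinetic uncertainty relation~\cite{Terlizzi}, and a concentration inequality~\cite{Concentration}.
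We use none of these.
Instead, we estimate the probability of a single output, one class at a time.
For dynamical activity, this is a matter of applying Jensen's inequality to the probability of making no jump.
For entropy production, it is a matter of differentiating one function of time.
The End Matter contains the complete proof.

\textit{Methods.---}Let $z(t)$ be a Markov jump process on a finite set, with time-independent rates $W_{\nu\mu}$ from $\mu$ to $\nu$.
The escape rate of $\mu$ is $\lambda_\mu\equiv\sum_{\nu\ne\mu}W_{\nu\mu}$, and $W_{\mu\mu}\equiv-\lambda_\mu$.
The distribution of $z(t)$ obeys
\begin{align}
\frac{d}{dt}P(\nu;t)=\sum_\mu W_{\nu\mu}P(\mu;t).
\label{eq:master}
\end{align}
In terms of the fluxes $j_{\nu\mu}(t)\equiv W_{\nu\mu}P(\mu;t)$, the entropy production rate and the dynamical activity are
\begin{align}
\sigma(t)&\equiv\sum_{\mu<\nu}(j_{\nu\mu}-j_{\mu\nu})\ln\frac{j_{\nu\mu}}{j_{\mu\nu}},
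\label{eq:sigma}\\
\mathfrak a(t)&\equiv\sum_{\mu\ne\nu}j_{\nu\mu}.
\end{align}
A pair of states contributes $0$ to Eq.~\eqref{eq:sigma} if both of its fluxes vanish, and $+\infty$ if exactly one does.
We write $\Sigma(t)\equiv\int_0^t\sigma(s)\,ds$ and $\mathcal A(t)\equiv\int_0^t\mathfrak a(s)\,ds$.
The latter is the mean number of jumps in $[0,t]$.

\textit{Results.---}We adopt the classification scenario of Ref.~\cite{Hasegawa}.
A label $y\in\{0,1\}$, drawn with prior probability $\pi_y$, selects a rate matrix $W^{(y)}$, and a superscript $(y)$ marks the quantities of the corresponding process.
No relation between $W^{(0)}$ and $W^{(1)}$ is assumed.
After a time $\tau>0$, the device produces an output $x$, and an arbitrary map $T$ turns it into a prediction $T(x)\in\{0,1\}$.
The average error is
\begin{align}
\Pave\equiv\sum_y\pi_y\Pr[T(x)\ne y\mid y].
\end{align}
There are two kinds of output.
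In \emph{state-based} classification, both processes start from the same nonrandom state $o$, and $x=z(\tau)$.
In \emph{trajectory-based} classification, the two initial distributions are arbitrary and may differ, and $x=N_\circ(\Gamma)$.
Here $N_\circ$ is any observable of the trajectory $\Gamma$ on $[0,\tau]$ that takes one and the same value on all trajectories without jumps.

The costs enter through two angles,
\begin{align}
\theta_\Sigma&\equiv\frac1{2\sqrt2}\int_0^\tau\frac{\sqrt{\Sigma^{(0)}(t)+\Sigma^{(1)}(t)}}{t}\,dt,\\
\theta_{\mathcal A}&\equiv\frac12\int_0^\tau\frac{\sqrt{\mathcal A^{(0)}(t)+\mathcal A^{(1)}(t)}}{t}\,dt.
\end{align}
The theorem of Ref.~\cite{Hasegawa} states that, for every $T$ and all priors,
\begin{align}
\Pave\ge\frac12\left(1-\sqrt{1-4\pi_0\pi_1C}\right),
\label{eq:main}
\end{align}
where $C$ is any one of
\begin{align}
C&=\cos^2\theta_\Sigma\qquad(\theta_\Sigma\le\pi/2),\label{eq:C1}\\
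C&=\cos^2\theta_{\mathcal A}\qquad(\theta_{\mathcal A}\le\pi/2),\label{eq:C2}\\
C&=e^{-\tau[\mathfrak a^{(0)}(0)+\mathfrak a^{(1)}(0)]}.\label{eq:C3}
\end{align}
Equation~\eqref{eq:C1} is for state-based classification, and Eqs.~\eqref{eq:C2} and \eqref{eq:C3} are for both kinds.
With equal priors, the first two choices give $\Pave\ge(1-\sin\theta_\Sigma)/2$ and $\Pave\ge(1-\sin\theta_{\mathcal A})/2$.
The three equal-prior bounds are Eqs.~(9)--(11) of Ref.~\cite{Hasegawa}, whose Supplementary Material treats general priors.

Our proof starts from a feature that the two kinds of classification share.
All runs without jumps produce the same output, namely $o$ or the constant value of $N_\circ$.
We call it the \emph{idle output} $x_\varnothing$, and set
\begin{align}
p_y\equiv\Pr[x=x_\varnothing\mid y].
\end{align}
The prediction $T(x_\varnothing)$ is right for one class and wrong for the other.
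As shown in Appendix~A, this alone gives
\begin{align}
\Pave(1-\Pave)\ge\pi_0\pi_1p_0p_1,
\label{eq:idle}
\end{align}
which reduces the theorem to
\begin{align}
p_0p_1\ge C.
\label{eq:goal}
\end{align}

For entropy production, $p_y$ is the probability of being at the initial state at time $\tau$.
Appendix~B shows that, in state-based classification,
\begin{align}
\Sigma^{(y)}(t)\ge4\,\frac t\tau\left(1-\frac t\tau\right)\ln\frac1{p_y}\qquad(0<t<\tau).
\label{eq:return}
\end{align}
Inserting Eq.~\eqref{eq:return} into the definition of $\theta_\Sigma$ gives Eq.~\eqref{eq:goal} for the choice~\eqref{eq:C1}.
For dynamical activity, $p_y$ is at least the probability of making no jump.
Appendix~C uses this to obtain Eq.~\eqref{eq:goal} for the choices~\eqref{eq:C2} and \eqref{eq:C3}.

Reference~\cite{Hasegawa} also considers a set $\mathcal V$ of data points.
Each $v\in\mathcal V$ has a true label $L(v)\in\{0,1\}$ and its own process, subject to the same conditions on the output and the initial state as above.
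The quantity of interest is then
\begin{align}
P^{\mathrm{wst}}_{\mathrm{err}}\equiv\max_{v\in\mathcal V}\Pr[T(x)\ne L(v)\mid v].
\end{align}
Take any $v$ and $v'$ with $L(v)=0$ and $L(v')=1$.
As in Le Cam's two-point method~\cite{LeCam}, the maximum is at least the mean of the errors at $v$ and $v'$.
That mean is $\Pave$ for the two processes of $v$ and $v'$ with equal priors.
Hence every equal-prior bound holds for $P^{\mathrm{wst}}_{\mathrm{err}}$, with the costs of $v$ and $v'$, which proves the worst-case statements of Ref.~\cite{Hasegawa} as well.

For equal priors, the argument gives more than Eq.~\eqref{eq:main}.
Appendix~A shows that
\begin{align}
\Pave\ge\tfrac12\min(p_0,p_1),
\label{eq:min}
\end{align}
so Eq.~\eqref{eq:goal} implies $\Pave\ge C/2$.
Thus the sines in the original bounds can be replaced by their squares, under the same conditions.
Combining Eq.~\eqref{eq:min} with Eq.~\eqref{eq:return} at $t=\tau/2$, or with Eq.~\eqref{eq:jensen1} below, we also find
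\begin{align}
\Pave&\ge\tfrac12\exp\Bigl[-\max_y\Sigma^{(y)}(\tau/2)\Bigr],\label{eq:sharp1}\\
\Pave&\ge\tfrac12\exp\Bigl[-\tau\max_y\mathfrak a^{(y)}(0)\Bigr].\label{eq:sharp2}
\end{align}
Equation~\eqref{eq:sharp1} is for state-based classification and Eq.~\eqref{eq:sharp2} is for both kinds.
Neither restricts the size of the cost.

\textit{Discussion.---}The quantity estimated in Ref.~\cite{Hasegawa} is the overlap $\sum_xP(x\mid0)P(x\mid1)$.
The product $p_0p_1$ is one term of this sum, and the simplification comes from the fact that this term already satisfies all three estimates.
Its logarithm is additive over the classes, as are the costs, so the two processes never have to be combined.
Reference~\cite{Hasegawa} describes a second route, through speed limits~\cite{BulkBoundary,Nishiyama} and a triangle inequality, but that route again relies on earlier theorems and loses a factor $\sqrt2$ in the angle.

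Several ingredients of our proof have precedents.
Equation~\eqref{eq:idle} is a one-output version of the standard Bhattacharyya bound on the Bayes error~\cite{Devroye}.
The estimate~\eqref{eq:jensen1} of the no-jump probability is the one behind the concentration inequality of Ref.~\cite{Concentration}, and the comparison of a cosine with a Gaussian appears in Refs.~\cite{Concentration,Hasegawa}.
Related limits on discrimination at finite jump rates are given in Refs.~\cite{Wu,Salzmann}.
At $t=\tau/2$, Eq.~\eqref{eq:return} is the relaxation bound of Shiraishi and Saito~\cite{Shiraishi} for a nonrandom initial state.
They assumed detailed balance, and Kolchinsky \textit{et al.}~\cite{Kolchinsky} obtained a version without that assumption.
Those works compare the forward evolution with a second evolution that runs backward.
Appendix~B adapts this idea by letting the backward equation run at an adjustable speed; we do not know of an earlier statement of Eq.~\eqref{eq:return} for general $t$.
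The estimate needed for a single pair of states, Eq.~\eqref{eq:pair}, is the Legendre-dual form of the quadratic bound on current fluctuations due to Gingrich \textit{et al.}~\cite{Gingrich} (see also Ref.~\cite{Pietzonka}).
We prove it directly.

The exponents in Eqs.~\eqref{eq:sharp1} and \eqref{eq:sharp2} cannot be reduced by any constant factor.
Let class $0$ have no transitions, and let class $1$ be a two-state process that leaves $o$ at rate $\alpha>0$ and returns at rate $\beta$.
The rule that predicts $0$ exactly when $z(\tau)=o$ has error $p_1/2$.
For $\beta=0$, this gives equality in Eq.~\eqref{eq:sharp2}.
For $\beta>0$ and $\tau\to\infty$, we have $p_1\to q\equiv\beta/(\alpha+\beta)$, while $\Sigma^{(1)}(\tau/2)$ tends to $\ln(1/q)$, the relative entropy of the initial state with respect to equilibrium.
Equation~\eqref{eq:sharp1} therefore becomes an equality in this limit.

\textit{Conclusion.---}We have proved the error bounds of Ref.~\cite{Hasegawa} for finite Markov classifiers with time-independent rates, including their trajectory-based, worst-case, and general-prior forms, by estimating the probability of the idle output.
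The proof shows why the trade-off holds: a device that spends little is likely to report that nothing happened, whichever class it was given.
It would be interesting to find a comparably direct argument for classifiers driven by time-dependent protocols.

\onecolumngrid
\section*{End Matter}
\twocolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\textit{Appendix A: Reduction to the idle output.---}Let $k=T(x_\varnothing)$.
The prediction is correct when $y=k$ and $x=x_\varnothing$, and it is wrong when $y=1-k$ and $x=x_\varnothing$.
Therefore,
\begin{align}
1-\Pave\ge\pi_kp_k,\qquad\Pave\ge\pi_{1-k}p_{1-k}.
\end{align}
The second inequality gives Eq.~\eqref{eq:min}, and the product of the two is Eq.~\eqref{eq:idle}.
If $p_0p_1\ge C$, then Eq.~\eqref{eq:idle} yields $(1-2\Pave)^2\le1-4\pi_0\pi_1C$, which implies Eq.~\eqref{eq:main}.

\textit{Appendix B: Derivation of the entropy production bound.---}We use Chebyshev's integral inequality in the following form.
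For real $u$ and $w$,
\begin{align}
(e^u-1)(e^w-1)&=uw\int_0^1e^{ru}dr\int_0^1e^{rw}dr\nonumber\\
&\le uw\int_0^1e^{r(u+w)}dr.
\label{eq:cheb}
\end{align}
It follows by integrating $uw(e^{ru}-e^{r'u})(e^{rw}-e^{r'w})\ge0$ over $(r,r')\in[0,1]^2$.

To prove Eq.~\eqref{eq:return}, fix a class and drop its label, so that $p=P(o;\tau)$.
Put $\kappa=(\tau-t)/t$, fix $\varepsilon>0$, and define, for $0\le s\le t$,
\begin{align}
g_\mu(s)&\equiv\varepsilon+(e^{\kappa sW})_{o\mu},\\
\Phi(s)&\equiv-\sum_\mu P(\mu;s)\ln g_\mu(s).
\end{align}
Apart from $\varepsilon$, $g_\mu(s)$ is the probability that a process started at $\mu$ is at $o$ after a time $\kappa s$.
Since $z(0)=o$ and $t+\kappa t=\tau$, we have $g_o(0)=1+\varepsilon$ and $\sum_\mu P(\mu;t)g_\mu(t)=p+\varepsilon$.
By Jensen's inequality,
\begin{align}
\Phi(0)\le0,\qquad\Phi(t)\ge-\ln(p+\varepsilon).
\label{eq:ends}
\end{align}
Equation~\eqref{eq:master} and the backward equation $\dot g_\mu=\kappa\sum_{\nu\ne\mu}W_{\nu\mu}(g_\nu-g_\mu)$ give
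\begin{align}
\dot\Phi=\sum_{\mu\ne\nu}j_{\nu\mu}\left[\ln\frac{g_\mu}{g_\nu}+\kappa\left(1-\frac{g_\nu}{g_\mu}\right)\right].
\label{eq:derivative}
\end{align}
Consider a pair of states whose fluxes $F=j_{\nu\mu}$ and $B=j_{\mu\nu}$ are both positive.
Put $u=\ln(g_\mu/g_\nu)$, $\ell=\ln(F/B)$, and $\Lambda=B\int_0^1e^{r\ell}dr>0$, so that $F-B=\Lambda\ell$.
The two terms of Eq.~\eqref{eq:derivative} that belong to this pair add up to
\begin{align}
&(F-B)u+\kappa B(e^u-1)(e^{\ell-u}-1)\nonumber\\
&\qquad\le\Lambda\left[\ell u+\kappa u(\ell-u)\right]
\le\frac{(1+\kappa)^2}{4\kappa}\,\Lambda\ell^2.
\label{eq:pair}
\end{align}
The first step is Eq.~\eqref{eq:cheb} with $w=\ell-u$, and the second maximizes a quadratic in $u$.
Now $\Lambda\ell^2=(F-B)\ln(F/B)$ is the contribution of the pair to $\sigma$.
A pair with $F=B=0$ contributes to neither $\dot\Phi$ nor $\sigma$, and a pair with exactly one vanishing flux makes $\sigma$ infinite.
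In all cases, then,
\begin{align}
\dot\Phi(s)\le\frac{(1+\kappa)^2}{4\kappa}\,\sigma(s)=\frac{\tau^2}{4t(\tau-t)}\,\sigma(s).
\end{align}
Integrating over $[0,t]$, using Eq.~\eqref{eq:ends}, and letting $\varepsilon\to0$ proves Eq.~\eqref{eq:return}.

Finally, add Eq.~\eqref{eq:return} over the two classes and substitute $r=t/\tau$.
Since $\int_0^1\sqrt{(1-r)/r}\,dr=\pi/2$,
\begin{align}
\theta_\Sigma\ge\frac{\pi}{2\sqrt2}\sqrt{\ln\frac1{p_0p_1}}\ge\sqrt{\ln\frac1{p_0p_1}}.
\end{align}
On $[0,\pi/2]$ we have $\cos^2\theta\le e^{-\theta^2}$, by integrating $\tan\theta\ge\theta$.
Hence $p_0p_1\ge e^{-\theta_\Sigma^2}\ge\cos^2\theta_\Sigma$ for $\theta_\Sigma\le\pi/2$, which is Eq.~\eqref{eq:goal} for the choice~\eqref{eq:C1}.

\textit{Appendix C: Derivation of the dynamical activity bounds.---}For any initial distribution, the probability that the process of class $y$ makes no jump in $[0,t]$ is
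\begin{align}
S_y(t)=\sum_\mu P^{(y)}(\mu;0)\,e^{-\lambda^{(y)}_\mu t}.
\end{align}
A run without jumps produces the idle output, and the mean initial escape rate is $\mathfrak a^{(y)}(0)$.
By Jensen's inequality,
\begin{align}
p_y\ge S_y(\tau)\ge e^{-\tau\mathfrak a^{(y)}(0)}.
\label{eq:jensen1}
\end{align}
Multiplying over $y$ gives Eq.~\eqref{eq:goal} for the choice~\eqref{eq:C3}.

For the remaining choice, write $S_0(\tau)S_1(\tau)=e^{-h}$.
The mean number of jumps is at least the probability of a jump, so $\mathcal A^{(y)}(t)\ge1-S_y(t)$.
For $0<t\le\tau$, Jensen's inequality for the concave power $t/\tau$ gives $S_y(t)\le S_y(\tau)^{t/\tau}$.
Together with $(1-S_0)(1-S_1)\ge0$, these facts imply
\begin{align}
\mathcal A^{(0)}(t)+\mathcal A^{(1)}(t)\ge1-S_0(t)S_1(t)\ge1-e^{-ht/\tau}.
\end{align}
Substituting $r=ht/\tau$ (the case $h=0$ is trivial) and using $(e^r-1)(1-e^{-r})=4\sinh^2(r/2)\ge r^2$, we obtain
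\begin{align}
\theta_{\mathcal A}&\ge\int_0^h\frac{\sqrt{1-e^{-r}}}{2r}\,dr\nonumber\\
&\ge\int_0^h\frac{dr}{2\sqrt{e^r-1}}=\arccos e^{-h/2}.
\end{align}
For $\theta_{\mathcal A}\le\pi/2$, it follows that $\cos^2\theta_{\mathcal A}\le e^{-h}\le p_0p_1$.
This is Eq.~\eqref{eq:goal} for the choice~\eqref{eq:C2}, and the proof is complete.

\end{document}
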